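# A Short Convergence Proof for Decentralized Constrained ADMM over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem for DCD-ADMM, the algorithm of Yan, Shi, Guo and Wan for constrained optimization over strongly connected directed networks with row-stochastic weights. The local costs and constraint sets are assumed closed and convex, and the Lagrangian is assumed to have a saddle point. The proof adds two optimality inequalities and exchanges one diagonal of a rectangle for the other. This gives the descent inequality of the theorem for every $k\ge1$, and also for $k=0$ when the agents start in agreement with zero consensus multipliers. Convergence of all iterates to some saddle point follows. The same exchange gives an ergodic $O(1/k)$ rate. Two examples show that the restriction at $k=0$ and the closedness of the sets cannot simply be dropped.

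**Keywords:** Decentralized constrained optimization · directed networks · ADMM · Fejér monotonicity · convergence rate

## 1 Introduction

This article concerns $N$ agents on a directed network who jointly solve

$$
\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad A_ix=b_i,\ \ x\in\mathcal X_i,\ \ i=1,\dots,N. \tag{1}
$$

Agent $i$ holds a closed proper convex function $f_i$, data $A_i\in\mathbb R^{m\times n}$ and $b_i\in\mathbb R^m$, and a closed convex set $\mathcal X_i$ that meets $\operatorname{dom}f_i$. Khatana and Salapaka [2] treated such problems by the alternating direction method of multipliers (ADMM) with column-stochastic weights. Yan, Shi, Guo and Wan [1] proposed DCD-ADMM, which uses row-stochastic weights. Their main result [1, Theorem 1] is a descent inequality together with convergence of the iterates to a saddle point.

Existing proofs of such results follow two routes. The direct route, taken in [1] and earlier in [3,4], combines the optimality conditions of both subproblems and controls a cross term by comparing consecutive iterates. Lu and Yang [5] shortened the proof of the ergodic rate by arranging the three updates as a proximal step in a semidefinite metric. The operator route identifies ADMM with Douglas–Rachford splitting and the proximal point algorithm [6,7]. When one block is a subspace constraint, it leads to Spingarn's method of partial inverses [8,9] and to progressive hedging [10]. This is the closest earlier work, and the shortest complete route we know. It constructs an auxiliary maximal monotone operator, computes its resolvent, and applies the proximal point convergence theorem (see [11, Sect. 2]).

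Here we prove the theorem of [1] from two inequalities for the objective and one identity for a rectangle. No subdifferential calculus, auxiliary operator, resolvent or general convergence theorem is needed, and no cross term arises. The ingredients are classical:

- The rectangle identity is the British flag theorem. It is also Spingarn's observation [8] that exchanging the components of two vectors in a subspace preserves their inner product.
- Adding the primal and dual variables into one vector is standard for Douglas–Rachford splitting [7,8,12], and reading monotonicity in terms of balls is familiar from [13].
- The final limit argument is the usual one for Fejér monotone sequences [14, Chap. 5].

Our contribution is to apply the identity once, directly to the iterates, so that the surrounding machinery can be removed. We do not claim a new underlying inequality.

The statement in [1] leaves three points implicit: the range of $k$, which saddle point is the limit, and the closedness of $\mathcal X_i$. We prove the inequality for all $k\ge1$ from any starting point, and for $k=0$ from a consensus start with $\lambda^0=0$. The limit is some saddle point, and the sets are closed. The statement is false if any of these three qualifications is omitted.

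Sect. 2 fixes notation and proves the identity. Sect. 3 rewrites the algorithm. Sect. 4 proves convergence and the rate. Sect. 5 gives the counterexamples, and Sect. 6 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|z\|_Z^2=\langle z,Zz\rangle$ for $Z\succ0$. The indicator $\mathcal I_S$ equals $0$ on $S$ and $+\infty$ elsewhere. Stacked vectors are written as tuples.

**Assumption 1.** *The network is strongly connected. Its weight matrix $R$, whose positive entries correspond to the edges and self-loops, is row-stochastic.*

By the Perron–Frobenius theorem, an irreducible row-stochastic matrix has a unique vector $\pi$ with $\pi^TR=\pi^T$ and $\sum_i\pi_i=1$, and all its entries are positive. Put $\Pi=\operatorname{diag}\{\pi\}\otimes I_n$ and $\bar\Pi=\Pi^{1/2}$. Assumption 1 enters the analysis only through the invertibility of $\bar\Pi$.

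### 2.2 The Rectangle Identity

**Lemma 1.** *Let $U$ be a subspace of a Euclidean space, $u,u'\in U$ and $p,p'\in U^\perp$. For every point $s$,*

$$
\langle s-(u+p'),\ s-(u'+p)\rangle=\langle s-(u+p),\ s-(u'+p')\rangle. \tag{2}
$$

*Proof.* On expanding, the left side minus the right side equals $\langle u-u',p-p'\rangle=0$. $\square$

Geometrically, $\langle s-a,s-a'\rangle\le0$ says that $s$ lies in the ball with diameter $[a,a']$. The four points subtracted from $s$ in (2) are the vertices of a rectangle, and its two diagonals are diameters of the same ball.

## 3 DCD-ADMM Algorithm Reformulation

For $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{Nn}$, let

$$
F(\mathbf x)=\sum_{i=1}^N\big(f_i(x_i)+\mathcal I_{\mathcal X_i}(x_i)\big).
$$

This function is closed, proper and convex. Let $\mathbf A=\operatorname{blkdiag}(A_1,\dots,A_N)$, $\mathbf b=(b_1,\dots,b_N)$ and $\mathcal C=\{\mathbf y\in\mathbb R^{Nn}:y_1=\dots=y_N\}$. For $c>0$, the iteration [1, (8a)–(8d)] is

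$$
\mathbf x^{k+1}=\arg\min_{\mathbf x}\Big\{F(\mathbf x)+\tfrac c2\big\|\bar\Pi(\mathbf x-\mathbf y^k)+\tfrac1c\lambda^k\big\|^2+\tfrac c2\big\|\mathbf A\mathbf x-\mathbf b+\tfrac1c\mu^k\big\|^2\Big\}, \tag{3a}
$$

$$
\mathbf y^{k+1}=\arg\min_{\mathbf y\in\mathcal C}\big\|\bar\Pi(\mathbf x^{k+1}-\mathbf y)+\tfrac1c\lambda^k\big\|^2, \tag{3b}
$$

$$
\lambda^{k+1}=\lambda^k+c\bar\Pi(\mathbf x^{k+1}-\mathbf y^{k+1}),\qquad \mu^{k+1}=\mu^k+c(\mathbf A\mathbf x^{k+1}-\mathbf b). \tag{3c}
$$

Both subproblems are closed, proper and strongly convex, so each has a unique solution. The theorem of [1] is stated for this exact iteration. The finite-time consensus protocol that implements (3b) plays no part in it.

Define an affine map $E$, rescaled variables $u,p,s$, and a subspace $U$ of $\mathbb R^{Nn+Nm}$ by

$$
E\mathbf x=\sqrt c\,(\bar\Pi\mathbf x,\ \mathbf A\mathbf x-\mathbf b),\qquad u=\sqrt c\,(\bar\Pi\mathbf y,\ 0),\qquad p=\tfrac1{\sqrt c}(\lambda,\mu),
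$$

$$
s=u+p,\qquad U=(\bar\Pi\mathcal C)\times\{0\}.
$$

Superscripts carry over to these variables. Step (3c) reads $u^{k+1}+p^{k+1}=E\mathbf x^{k+1}+p^k$, and (3b) says that $u^{k+1}$ is the orthogonal projection of this vector onto $U$. Thus, for all $k\ge0$,

$$
s^{k+1}=E\mathbf x^{k+1}+p^k,\qquad u^{k+1}\in U,\qquad p^{k+1}\in U^\perp. \tag{4}
$$

Step (3a) minimizes $F(\mathbf x)+\frac12\|E\mathbf x+p^k-u^k\|^2$. Compare $\mathbf x^{k+1}$ with $\mathbf x^{k+1}+t(\mathbf x-\mathbf x^{k+1})$, use the convexity of $F$, divide by $t$ and let $t\downarrow0$. This gives the first of our two inequalities:

$$
F(\mathbf x^{k+1})\le F(\mathbf x)+\langle s^{k+1}-u^k,\ E\mathbf x-E\mathbf x^{k+1}\rangle\qquad\text{for all }\mathbf x. \tag{5}
$$

## 4 Convergence Analysis

### 4.1 Convergence Analysis of DCD-ADMM

The Lagrangian used in [1] is

$$
\begin{aligned}
\mathcal L(\mathbf x,\mathbf y,\lambda,\mu)&=F(\mathbf x)+\mathcal I_{\mathcal C}(\mathbf y)+\lambda^T\bar\Pi(\mathbf x-\mathbf y)+\mu^T(\mathbf A\mathbf x-\mathbf b)\\
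&=F(\mathbf x)+\mathcal I_U(u)+\langle p,E\mathbf x-u\rangle .
\end{aligned}
$$

**Assumption 2.** *There is a saddle point $(\mathbf x^*,\mathbf y^*,\lambda^*,\mu^*)$ of $\mathcal L$. That is, for all $\mathbf x,\mathbf y,\lambda,\mu$,*

$$
\mathcal L(\mathbf x^*,\mathbf y^*,\lambda,\mu)\le\mathcal L(\mathbf x^*,\mathbf y^*,\lambda^*,\mu^*)\le\mathcal L(\mathbf x,\mathbf y,\lambda^*,\mu^*).
$$

A quadruple is a saddle point exactly when

$$
E\mathbf x^*=u^*\in U,\qquad p^*\in U^\perp,\qquad F(\mathbf x^*)\le F(\mathbf x)+\langle p^*,E\mathbf x-u^*\rangle\quad\text{for all }\mathbf x. \tag{6}
$$

Indeed, the saddle value is finite because $F$ is proper, so $u^*\in U$. Maximality in $p$ means $E\mathbf x^*=u^*$. Minimality in $u\in U$ means $p^*\perp U$, and minimality in $\mathbf x$ is the inequality in (6). The converse follows by substitution. In particular, $\mathbf x^*=\mathbf y^*$ consists of $N$ copies of a solution of (1).

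As in [1], let $\mathbf v=(\mathbf y,\lambda,\mu)$ and $H=\operatorname{diag}\{\frac c2\Pi,\frac1{2c}I,\frac1{2c}I\}$. By Pythagoras' theorem,

$$
2\|\mathbf v\|_H^2=\|u\|^2+\|p\|^2=\|s\|^2\qquad\text{whenever }u\in U,\ p\in U^\perp. \tag{7}
$$

**Theorem 1.** *Let the $f_i$ and $\mathcal X_i$ be as in (1), let Assumptions 1 and 2 hold, and run (3) from any initial point. For every saddle point and every $k\ge1$,*

$$
\|\mathbf v^{k+1}-\mathbf v^*\|_H^2\le\|\mathbf v^k-\mathbf v^*\|_H^2-\|\mathbf v^k-\mathbf v^{k+1}\|_H^2. \tag{8}
$$

*This also holds for $k=0$ if $\mathbf y^0\in\mathcal C$ and $\lambda^0=0$. Moreover, $(\mathbf x^k,\mathbf v^k)$ converges to a saddle point of $\mathcal L$.*

*Proof.* For each stated $k$ we have $u^k\in U$ and $p^k\in U^\perp$. Add (5) at $\mathbf x=\mathbf x^*$ to the inequality in (6) at $\mathbf x=\mathbf x^{k+1}$. The finite values of $F$ cancel. Since $E\mathbf x^{k+1}=s^{k+1}-p^k$, what remains is

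$$
0\ \ge\ \langle s^{k+1}-(u^k+p^*),\ s^{k+1}-(u^*+p^k)\rangle\ \overset{(2)}{=}\ \langle s^{k+1}-s^k,\ s^{k+1}-s^*\rangle .
$$

Hence $\|s^{k+1}-s^*\|^2+\|s^k-s^{k+1}\|^2\le\|s^k-s^*\|^2$. By (7), this is (8).

Summing over $k\ge1$ shows that $\{s^k\}$ is bounded and that $s^{k+1}-s^k\to0$. Take a subsequence along which $s^k\to\bar s=\bar u+\bar p$, with $\bar u\in U$ and $\bar p\in U^\perp$. Along it, $u^k\to\bar u$ and $p^k\to\bar p$, so

$$
E\mathbf x^{k+1}=s^{k+1}-p^k\to\bar u,\qquad s^{k+1}-u^k\to\bar p. \tag{9}
$$

As $\bar\Pi$ is invertible, $\mathbf x^{k+1}$ tends to a point $\bar{\mathbf x}$ with $E\bar{\mathbf x}=\bar u$. Since $F$ is lower semicontinuous, the limit of (5) is (6) for $(\bar{\mathbf x},\bar u,\bar p)$, which is therefore a saddle point. Applying (8) to this saddle point shows that $\|s^k-\bar s\|$ is nonincreasing for $k\ge1$, so the whole sequence tends to $\bar s$. Then (7) gives the convergence of $\mathbf v^k$, and (9) gives $\mathbf x^k\to\bar{\mathbf x}$. $\square$

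**Remark 1.** The derivation [1, (13)–(20)] uses subgradient inequalities for both $F$ and $\mathcal I_{\mathcal C}$, three polarization expansions, and a further monotonicity inequality to discard a cross term. Above, the $\mathbf y$-step contributes only the orthogonality in (4), and the single display in the first paragraph of the proof replaces that computation.

### 4.2 Convergence Rate of DCD-ADMM

An ergodic $O(1/k)$ rate is also announced in [1]. The text available to us ends at inequality (20) of that paper, so we state the rate in its customary form and make no comparison of constants. The averaging argument is the standard one [4,5].

**Theorem 2.** *Under the hypotheses of Theorem 1, fix a saddle point and put $D=\|s^1-s^*\|+\|p^0-p^*\|$. For $K\ge1$, let $\hat{\mathbf x}^K$ and $\hat{\mathbf y}^K$ be the averages of $\mathbf x^k$ and $\mathbf y^k$ over $k=1,\dots,K$. Then*

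$$
\Big(\|\hat{\mathbf x}^K-\hat{\mathbf y}^K\|_\Pi^2+\|\mathbf A\hat{\mathbf x}^K-\mathbf b\|^2\Big)^{1/2}\le\frac{D}{\sqrt c\,K}, \tag{10}
$$

$$
-\frac{\|p^*\|D}{K}\le F(\hat{\mathbf x}^K)-F(\mathbf x^*)\le\frac{F(\mathbf x^1)-F(\mathbf x^*)+\frac12\|s^1-u^*\|^2}{K}. \tag{11}
$$

*Proof.* Let $\hat u^K\in U$ be the average of $u^1,\dots,u^K$. By (4), $E\mathbf x^k-u^k=p^k-p^{k-1}$, so

$$
E\hat{\mathbf x}^K-\hat u^K=(p^K-p^0)/K .
$$

Theorem 1 gives $\|p^K-p^*\|\le\|s^K-s^*\|\le\|s^1-s^*\|$. The displayed vector therefore has norm at most $D/K$, which is (10). The lower bound in (11) follows from (6) at $\hat{\mathbf x}^K$, because $p^*\perp\hat u^K-u^*$.

For $k\ge1$, use (5) at $\mathbf x^*$ and then Lemma 1 with $p'=0$:

$$
\begin{aligned}
F(\mathbf x^{k+1})-F(\mathbf x^*)&\le-\langle s^{k+1}-u^k,\ s^{k+1}-(u^*+p^k)\rangle\\
&=-\langle s^{k+1}-s^k,\ s^{k+1}-u^*\rangle\\
&\le\tfrac12\|s^k-u^*\|^2-\tfrac12\|s^{k+1}-u^*\|^2 .
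\end{aligned}
$$

Sum over $k=1,\dots,K-1$, add $F(\mathbf x^1)-F(\mathbf x^*)$ to both sides, and apply Jensen's inequality. $\square$

## 5 Numerical Examples

Two exact computations show why Theorem 1 is qualified as it is. In both, $N=2$, every entry of $R$ is $\frac12$, $c=2$, $A_i=0$, $b_i=0$, and the initial multipliers vanish. Thus $\sqrt c\,\bar\Pi=I$ and $\mu^k=0$ for all $k$.

**Example 1 (the first step and the limit).** Let $n=1$, $f_i=0$, $\mathcal X_i=\mathbb R$ and $\mathbf y^0=(1,-1)$. This start is allowed by Algorithm 2 of [1]. Then $\mathbf x^1=(1,-1)$, $\mathbf y^1=0$, $\lambda^1=\sqrt2\,(1,-1)$, and $\mathbf v^k=0$ for $k\ge2$. For the saddle point with $\mathbf v^*=0$,

$$
\|\mathbf v^0\|_H^2=\|\mathbf v^1\|_H^2=1,\qquad\|\mathbf v^0-\mathbf v^1\|_H^2=2,
$$

so (8) fails at $k=0$. Also, $\mathbf x^*=\mathbf y^*=(1,1)$ with zero multipliers is a saddle point that is not the limit. The limit therefore cannot be prescribed in advance.

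**Example 2 (closedness).** Let $n=2$, $f_i(\alpha,\beta)=\beta^2/2$ and $y_i^0=(0,1)$. Take the convex but nonclosed sets $\mathcal X_i=\{(\alpha,\beta):\beta>0\}\cup\{(1,0)\}$. The choice $x_i^*=y_i^*=(1,0)$ with zero multipliers is a saddle point. Every subproblem is solvable, with $x_i^k=y_i^k=(0,2^{-k})$ and $\lambda^k=0$ for $k\ge1$. The limit $(0,0)$ lies outside $\mathcal X_i$.

## 6 Conclusion

After the first step of DCD-ADMM, the rescaled consensus variable and the multipliers lie in orthogonal subspaces. Optimality places the next iterate in the ball on one diagonal of a rectangle, and the descent inequality says that it lies in the ball on the other diagonal. These balls coincide. For closed convex data with a saddle point, this observation and a standard limit argument prove convergence. The same identity gives the ergodic $O(1/k)$ rate.
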